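\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\err}{\operatorname{err}}
\title{\bf Sharp Limits of Robustness in Spatial Scalar-on-Function Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately spatial dependence can be estimated from one sample when $k$ of the $n$ recorded responses are replaced by arbitrary values. We consider the spatial scalar-on-function quantile regression model with a nonnegative spatial parameter common to all quantile levels and bounded innovations of unknown distribution. For every row-normalized weight matrix $W$ satisfying the usual summability conditions, the minimax error for the spatial parameter has exact order $\min\{1,1/\J_k(W)\}$, where $\J_k(W)$ is the value of an explicit convex program. There is no logarithmic gap. If site $i$ has $d_i$ equally weighted neighbors and $k\ge\sqrt n$, the order is $\min\{1,k/\sum_i d_i^{-1/2}\}$. With $d$ neighbors per site, every estimator therefore fails at a contamination fraction of order $d^{-1/2}$, whatever its loss function or instruments. A polynomial-time estimator attains the rate within a factor $\log(en/k)$, also for sub-Gaussian innovations. For standard weight matrices, the coefficient function can be estimated in prediction error at a rate that does not depend on the network, even when the spatial parameter cannot be estimated at all.
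\end{abstract}

\section{Introduction}\label{sec1}

Scalar-on-function regression explains a real response by a curve. When the units are locations, their responses also depend on one another, and a common way to express this is a spatial lag. Mutis, Beyaztas, Karaman and Shang (2025) combined the lag with quantile regression through the index
\[
\rho_\tau (WY)_i+\int_{\mathcal I}\X_i(u)\beta_\tau(u)\,du,
\]
where $W=(w_{ij})$ is a known weight matrix. They adapted the instrumental variable procedures of Kim and Muller (2004) and Chernozhukov and Hansen (2006). One of their main aims was to resist outlying responses under spatial dependence. The same aim motivates the robust procedures of Huang et al.\ (2021), Tho et al.\ (2023) and Mutis, Beyaztas and Shang (2026).

Two kinds of outliers must be distinguished, as in time series (Fox, 1972; Martin and Yohai, 1986). In the experiments of Mutis et al.\ (2025), large errors are inserted before the spatial multiplier is applied, so the autoregressive equation still holds at every site. A faulty \emph{reading} of $Y_j$ behaves differently. It enters the residual of every site $i$ with $w_{ij}>0$. With $d$ neighbors per site, $n/d$ faulty readings can affect all $n$ residuals. With inverse-distance weights, one is enough. The usual argument for the robustness of quantile regression needs most residuals to be intact, and it does not apply. How many faulty readings can be tolerated on a given network, and at what cost in accuracy?

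To our knowledge, this question has not been answered. For clean data, Lee (2004) showed that large neighborhoods can slow the estimation of the spatial parameter. We know of no lower bound under contamination in the robust spatial literature, and of no guarantee that tracks both the network and the number of arbitrary replacements. In related models, Diakonikolas et al.\ (2021) learn Ising models from many independent copies, some of them corrupted. Liu, Mukherjee and Ghosh (2025) develop robust estimators for dependent binary data on a network. Acharya et al.\ (2022) estimate the edge probability of a random graph with corrupted nodes.

In this study, we find the minimax error up to constant factors, for every $n$, every $k$ and every weight matrix satisfying the usual summability conditions. With $d$ equally weighted neighbors per site and $\varepsilon=k/n$, it is
\[
\min\big\{1,\ \sqrt{d/n}+\varepsilon\sqrt d\,\big\}.
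\]
Thus the limit is $n/\sqrt d$ outliers. For large $d$, this is far more than the $n/d$ obtained by counting affected residuals, and far less than the fixed fraction tolerated with independent data. On a general unweighted network, the limit is $\sum_i d_i^{-1/2}$.

The lower bound is an information inequality for statistics with bounded differences. The upper bound is harder. It starts from the quadratic moments of Kelejian and Prucha (1999) and Lee (2007). Replacing a statistic by a version of bounded sensitivity is a familiar idea in privacy (Kasiviswanathan et al., 2013), but direct truncation loses a logarithm here, because the replaced sites can be the most influential ones. We remove that loss by a coordinatewise inequality for optimal Hamming couplings and a decomposition of the network by scale. The inequality builds on ideas of Marton (1996) and Samson (2022).

Section~\ref{sec2} introduces the model and the minimax theorem. Section~\ref{sec3} describes the estimators. Section~\ref{sec4} evaluates the rate for common weight matrices, and Section~\ref{sec5} concludes. The conditions $C_1$--$C_6$ and all proofs are in the supplement.

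\section{Spatial quantile regression model with contaminated responses}\label{sec2}

Let $(\X_i,V_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathcal L^2(\mathcal I)\times\mathbb R$, and let
\begin{equation}\label{model}
Y=\rho WY+V,\qquad Q_\tau(V_i\mid\X_i)=\alpha_\tau+\int_{\mathcal I}\X_i(u)\beta_\tau(u)\,du .
\end{equation}
Here $\rho\in[0,\bar\rho]$ for a fixed $\bar\rho\in(0,1)$, and $Q_\tau$ denotes the conditional $\tau$-quantile. We call $V_i$ the innovation. Heteroskedasticity and slopes that vary with $\tau$ are allowed. The spatial parameter is common to all quantile levels, as in the simulations of Mutis et al.\ (2025). Our lower bounds also apply to any larger model in which it varies with $\tau$.

Following Donoho and Huber (1983), we observe the curves and a vector $\widetilde Y$ that differs from $Y$ in at most $k$ coordinates, where $1\le k\le n$. The positions and values of the replacements are arbitrary. We write $\varepsilon=k/n$ and define
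\[
\err_k(\widehat\rho)=\sup_{\widetilde Y}\,|\widehat\rho(\X,\widetilde Y)-\rho|,
\]
with the supremum over all such vectors. For fixed $\gamma\in(0,1/4]$, the minimax error is
\[
\mathcal E_k(W)=\inf\Big\{\delta>0:\ \inf_{\widehat\rho}\,\sup\,\Pr\{\err_k(\widehat\rho)>\delta\}\le\gamma\Big\}.
\]
The supremum is over $\rho\in[0,\bar\rho]$ and all laws in \eqref{model} satisfying $C_2$, that is, with bounded innovations whose variance is bounded below.

Let $\mathcal B_k$ be the set of $n\times n$ matrices with Frobenius norm at most one whose rows and columns all have Euclidean norm at most $1/k$. With $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, define
\begin{equation}\label{norm}
\|A\|_{(k)}=\max_{B\in\mathcal B_k}\langle A,B\rangle,\qquad \J=\J_k(W)=\|W\|_{(k)} .
\end{equation}
The following theorem is the main result.

\begin{theorem}\label{th:main}
Assume $C_1$. There is a constant $C$, depending only on $\gamma$ and the constants in $C_1$ and $C_2$, such that for all $n$, $k$ and $W$,
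\[
C^{-1}\min\{1,1/\J_k(W)\}\ \le\ \mathcal E_k(W)\ \le\ C\min\{1,1/\J_k(W)\}.
\]
\end{theorem}

The lower bound holds near every value of $\rho$ and has a version for informative predictors. Let
\[
a_i=\Big(\sum_jw_{ij}^2\Big)^{1/2},\qquad
\mathcal C_k=\{c\in[0,1/k]^n:\|c\|_2\le1\}.
\]
Omitting the column constraints from \eqref{norm} gives the larger quantity
\[
\R_k(W)=\max_{c\in\mathcal C_k}\sum_ic_ia_i .
\]
Section~\ref{sec4} shows that it has the same order as $\J_k(W)$ for standard weight matrices.

\begin{theorem}\label{th:lower}
Assume $C_1$, and fix a known law of $(\X_i,V_i)$ satisfying $C_4$. Put $\mathcal K=\J_k(W)$ if $V_i$ is independent of $\X_i$, and $\mathcal K=\R_k(W)$ otherwise. There is a constant $C$, depending only on this law and the constants in $C_1$, with the following property. If $0\le\rho<\rho'\le\bar\rho$ and $\rho'-\rho\le1/(C\mathcal K)$, then every estimator satisfies
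\[
\Pr\{\err_k(\widehat\rho)\ge(\rho'-\rho)/2\}\ge3/8
\]
under at least one of the parameter values $\rho$ and $\rho'$.
\end{theorem}

The estimator in Theorem~\ref{th:lower} may use the true coefficient function, the true error distribution, and all of the uncontaminated instruments $W\X,W^2\X,\dots$.

\section{Parameter estimation}\label{sec3}

All procedures begin by clipping the coordinates of $\widetilde Y$ to an interval $[-L,L]$. Call the result $\overline Y$, and put
\[
\widehat Z=\overline Y-\ave(\overline Y)\one,\qquad Z=Y-\E Y,
\]
where $\ave$ is the coordinate average. The procedures use $k$ and tuning constants $K_1,\dots,K_4$. These constants depend only on $\gamma$ and the constants in the conditions.

\subsection{Estimation procedure based on multilinear statistics}

Let $\mathcal L_k$ consist of the multilinear polynomials $f$ on $[-1,1]^n$ with $f(0)=0$ and $(\sup|\partial_if|)_{i\le n}\in\mathcal C_k$. This set is compact and convex. Let $\kappa$ be the constant in $C_1$, and put $\theta=1/(24\kappa^2)$.

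At $r=\rho$, the coordinates of $(I-rW)Z$ are independent and centered. Hence $f\{\theta(I-\rho W)Z\}$ has mean zero for every $f\in\mathcal L_k$, whatever the innovation distribution. For $0<\delta\le\bar\rho$, choose
\begin{equation}\label{maximin}
f_\delta\in\arg\max_{f\in\mathcal L_k}\ \inf\ \E f\{\theta(I-rW)Z\}.
\end{equation}
The infimum is over all laws satisfying $C_2$ and all $0\le r\le\rho\le\bar\rho$ with $\delta\le\rho-r\le2\delta$. The polynomial $f_\delta$ does not depend on the data.

\begin{algorithm}[!htb]
\caption{Estimation based on multilinear statistics.}\label{alg1}
\begin{algorithmic}[1]
\State Compute $\widehat Z$ with $L=\kappa$.
\State Form the grid $\{0,1/\J,2/\J,\dots\}\cap[0,\bar\rho]$ and the scales $\delta_p=2^pK_2/\J$, $p=0,1,\dots$, that do not exceed $\bar\rho$.
\State Reject a grid point $r$ if $f_{\delta_p}\{\theta(I-rW)\widehat Z\}>\delta_p\J/K_1$ for some $p$.
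\State Let $\widehat\rho$ be the smallest grid point not rejected, or zero if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sharp}
Assume $C_1$ and $C_2$. For suitable $K_1$ and $K_2$, Algorithm~\ref{alg1} satisfies $\err_k(\widehat\rho)\le K_2/\J_k(W)$ with probability at least $1-\gamma$.
\end{theorem}

\subsection{Estimation procedure based on convex repair}

Problem \eqref{maximin} has exponentially many variables. The next procedure needs only two second-order cone programs of polynomial size, and it allows unbounded innovations.

Take a nonnegative maximizer for $W$ in \eqref{norm} with zero diagonal, and let $B$ be its symmetric part. Then $B\in\mathcal B_k$ and $\langle W+W^\top,B\rangle\ge\J$. Let $c_i$ be the Euclidean norm of its $i$th row, and put $\ell=K_3\sqrt{\log(e/\varepsilon)}$. Define
\[
\|z\|_\bullet=\ell\sum_ic_i|z_i|+k^{-1/2}\|z\|_2,
\]
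and let $\|\cdot\|_\circ$ be the dual norm.

\begin{algorithm}[!htb]
\caption{Estimation based on convex repair.}\label{alg2}
\begin{algorithmic}[1]
\State Compute $\widehat Z$ with $L=\ell$.
\State Let $\check Z$ minimize
$\Phi(z)=\|z-\widehat Z\|_\bullet+\|W(z-\widehat Z)\|_\bullet+\ell^2(\|Bz\|_\circ+\|BWz\|_\circ)$.
\State Put $q(r;z)=z^\top(I-rW)^\top B(I-rW)z$.
\State Let $\check\rho$ be the smallest $r\in[0,\bar\rho]$ with $q(r;\check Z)\le K_4\ell^2$, or zero if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
Assume $C_1$ and $C_3$. For suitable $K_3$ and $K_4$, Algorithm~\ref{alg2} satisfies $\err_k(\check\rho)\le C\log(e/\varepsilon)/\J_k(W)$ with probability at least $1-\gamma$. The constant $C$ does not depend on $n$, $k$ or $W$.
\end{theorem}

Gaussian innovations are covered by both Theorems~\ref{th:lower} and~\ref{th:fast}, so their rate is determined within the factor $\log(e/\varepsilon)$.

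\subsection{Estimation of the coefficient function using functional principal components}

Let $\widehat\phi_1,\dots,\widehat\phi_M$, $M\ge1$, be the leading sample eigenfunctions of the curves. Let $\mathcal S\subset\mathbb R^n$ consist of the vectors $(\alpha+\int\X_i\beta)_{i\le n}$, with $\alpha\in\mathbb R$ and $\beta$ in their span. The truncation error is
\[
b_M=\min_{g\in\mathcal S}\frac1n\sum_i|g_i-Q_\tau(V_i\mid\X_i)| .
\]
Using Algorithm~\ref{alg1}, form $\widehat V=(I-\widehat\rho W)\widehat Z$. Let $\widehat g=(\widehat\alpha+\int\X_i\widehat\beta_\tau)_{i\le n}$ minimize
\[
\Psi(g)=\max_{h\in\mathcal S}\frac1n\sum_i\big(1\{\widehat V_i\le g_i\}-\tau\big)\operatorname{sgn}(h_i)
\]
over $g\in\mathcal S$. This is a quantile form of regression depth (Rousseeuw and Hubert, 1999), whose robustness for independent data was studied by Gao (2020).

\begin{theorem}\label{th:slope}
Assume $C_1$, $C_2$, $C_5$ and $C_6$, and let $k\ge\sqrt n$. Put $\alpha_\tau^0=\alpha_\tau-\E V_1$. With probability at least $1-2\gamma$, simultaneously for all replacements of at most $k$ responses,
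\[
\frac1n\sum_i\min\Big\{1,\Big|\widehat\alpha-\alpha_\tau^0+\int_{\mathcal I}\X_i(\widehat\beta_\tau-\beta_\tau)\Big|\Big\}
\le C\Big\{b_M+\sqrt{\frac Mn}+\varepsilon\log\frac e\varepsilon\Big\}.
\]
The constant $C$ does not depend on $n$, $k$, $M$ or $W$.
\end{theorem}

The network disappears from this bound because of a cancellation. The parameter $\rho$ is hard to estimate when the spatial lag varies little, and in that case an error in $\rho$ has little effect on the filtered responses.

\section{Application to common weight matrices}\label{sec4}

Condition $C_5$ says that no site receives a large total share of the other sites' squared weights. It makes the rate explicit.

\begin{corollary}\label{cor}
Under $C_1$ and $C_5$, $\kappa^{-1/2}\R_k(W)\le\J_k(W)\le\R_k(W)$. Consequently:
\begin{itemize}
\item[(i)] if $k\ge\sqrt n$, then $\mathcal E_k(W)\asymp\min\{1,k/\sum_ia_i\}$;
\item[(ii)] if $a_i\asymp a$ for all $i$, then $\mathcal E_k(W)\asymp\min\{1,(n^{-1/2}+\varepsilon)/a\}$ for all $k$.
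\end{itemize}
\end{corollary}

For a row-normalized adjacency matrix, directed or not, $a_i=d_i^{-1/2}$ and $w_{ij}^2/a_i^2=w_{ij}$. Hence $C_5$ follows from $C_1$.

The air quality study of Mutis et al.\ (2025) uses kernel weights on $h$ nearest neighbors. Whenever such weights are $O(1/h)$, we have $a_i\asymp h^{-1/2}$ and $w_{ij}^2/a_i^2=O(w_{ij})$, so $C_5$ again follows from $C_1$ with a larger constant.

Their simulations use $w_{ij}=|i-j|^{-1}/D_i$, where $D_i\asymp\log n$ is the normalizing sum and $\max D_i\le2\min D_i$. The identity $\sum_iD_i(W^p)_{ij}=D_j$ bounds the column sums of every power of $W$ by two, which gives $C_1$. The bounds $1\le D_i^2a_i^2\le\pi^2/3$ give $C_5$ and $a_i\asymp1/\log n$.

\begin{table}[!htb]
\centering
\caption{Minimax error for $\rho$ under $C_1$, truncated at one, and the contamination fraction at which it becomes of constant order.}\label{tab}
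\begin{tabular}{@{}lll@{}}
\toprule
Weights & Error & Critical fraction\\
\midrule
$d$ equally weighted neighbors & $(n^{-1/2}+\varepsilon)\sqrt d$ & $d^{-1/2}$\\
Degrees $d_i$, with $k\ge\sqrt n$ & $k/\sum_id_i^{-1/2}$ & $n^{-1}\sum_id_i^{-1/2}$\\
$h$ neighbors, weights $O(1/h)$ & $(n^{-1/2}+\varepsilon)\sqrt h$ & $h^{-1/2}$\\
Inverse distance on a line & $(n^{-1/2}+\varepsilon)\log n$ & $1/\log n$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. For the inverse-distance matrix, any fixed fraction of faulty readings eventually forces an error bounded below by a constant that does not depend on the fraction.

\section{Conclusion}\label{sec5}

The norm \eqref{norm} determines how much robustness is possible for the spatial parameter. For standard weight matrices, no choice of loss function or instruments improves its order, while the functional part of the quantile index remains estimable beyond the critical fraction.

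Several questions remain open. The exact rate is attained here for bounded innovations by a procedure that is not computationally practical. We have not removed the logarithm for the polynomial-time procedure or for unbounded innovations. The upper bounds also assume independent curves and a nonnegative spatial parameter common to all quantile levels. Spatially smooth predictors can give stronger instruments, and may permit more contamination.

\newpage
\begin{center}
\large Supplement of ``Sharp Limits of Robustness in Spatial Scalar-on-Function Quantile Regression''
\end{center}

Write $S_r=(I-rW)^{-1}$ and $G_r=WS_r$. Let $\|P\|_\diamond$ be the largest absolute row or column sum of a matrix $P$. The pairs $(\X_i,V_i)$ are always independent and identically distributed. The conditions involve fixed constants $\bar\rho\in(0,1)$, $\kappa\ge1$ and $\sigma\in(0,1/3]$.

\begin{itemize}
\item[$C_1$] $W$ is nonnegative, has zero diagonal and has unit row sums. Moreover, $\|W\|_\diamond\le\kappa$ and $\|S_{\bar\rho}\|_\diamond\le\kappa$.
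\item[$C_2$] $|V_i|\le1$ and $\operatorname{Var}(V_i)\ge\sigma^2$.
\item[$C_3$] $\E\exp(V_i^2)\le3$ and $\operatorname{Var}(V_i)\ge\sigma^2$.
\item[$C_4$] $\E V_i=0$, and $V_i$ has a conditional density $p(v\mid\X_i)$ that is twice continuously differentiable in $v$. With $\psi_i=-(\partial_vp/p)(V_i\mid\X_i)$,
\[
\E(V_i^2+\psi_i^2+V_i^2\psi_i^2)+\E\int|\partial_v^2p(v\mid\X_i)|\,dv<\infty .
\]
\item[$C_5$] $\sum_iw_{ij}^2/a_i^2\le\kappa$ for every $j$.
\item[$C_6$] The conditional distribution function $F_i$ of $V_i$ given $\X_i$ is $\kappa$-Lipschitz, and $|F_i\{Q_\tau(V_i\mid\X_i)+t\}-\tau|\ge\min(|t|,1)/\kappa$ for all $t$.
\end{itemize}

Condition $C_1$ is the usual summability requirement for spatial autoregressions (Lee, 2004). The upper bounds in $C_2$ and $C_3$ fix the unit of measurement. Condition $C_4$ is used only for lower bounds, $C_5$ only for Theorem~\ref{th:slope} and Corollary~\ref{cor}, and $C_6$ only for Theorem~\ref{th:slope}. Below, $C$ is a constant that may change from line to line. It depends only on $\gamma$ and the constants or moments in the conditions being used. Inequalities between matrices are entrywise.

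\subsection*{Preliminary results}

The Neumann series gives $I\le S_r\le S_{\bar\rho}$ and $W\le G_r\le G_{\bar\rho}$ for $0\le r\le\bar\rho$. With $V^0=V-\E V$, we have $Z=S_\rho V^0$. The vector $\E Y$ is constant, and $\E\{\ave(Z)^2\}\le C/n$. For $u=\overline Y-Y$,
\begin{equation}\label{center}
\widehat Z-Z=u-\ave(u)\one-\ave(Z)\one .
\end{equation}

The norm $\|\cdot\|_{(k)}$ is invariant under transposition. If $\|P\|_\diamond\le1$, then $P$ has operator norm at most one, and multiplication by $P$ on either side preserves each of the three constraints defining $\mathcal B_k$. Hence
\begin{equation}\label{ideal}
\max\{\|PA\|_{(k)},\|AP\|_{(k)}\}\le\|P\|_\diamond\|A\|_{(k)} .
\end{equation}
The support function of an intersection of norm balls is the infimal convolution of their support functions. Therefore
\begin{equation}\label{dual}
\|A\|_{(k)}=\min_{A=A_0+A_1+A_2}\Big\{\|A_0\|_F+\frac1k\sum_i\|(A_1)_{i\cdot}\|_2+\frac1k\sum_j\|(A_2)_{\cdot j}\|_2\Big\}.
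\end{equation}
If the column constraints are omitted, \eqref{ideal} still holds, and \eqref{dual} holds with $A_2=0$.

\subsection*{The lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $g(x,y)\in[0,1]$ change by at most $1/k$ when one coordinate of $y$ changes. We first show that
\begin{equation}\label{info}
|\E_{\rho'}g-\E_\rho g|\le C(\rho'-\rho)\mathcal K .
\end{equation}
Given the curves, let $\mathbf p(v)$ be the product density of $V$. At parameter $r$, the density of $Y$ is $\det(I-rW)\,\mathbf p\{(I-rW)y\}$. Its score in $r$ is $s(G_r)$, where
\[
s(A)=\sum_{i,j}A_{ij}\psi_iV_j-\operatorname{tr}A .
\]
Since $\E\psi_i=\E V_i=0$ and $\E\psi_iV_i=1$, we have $\E s(A)^2\le C\|A\|_F^2$. By Fubini's theorem, \eqref{info} follows once $|\E_r\{g\,s(G_r)\}|\le C\mathcal K$ for all $r\in[0,\bar\rho]$.

By \eqref{ideal} and \eqref{dual}, write $G_r=A_0+A_1+A_2$ with total cost at most $\kappa\mathcal K$. Here $A_2=0$ unless $V_i$ and $\X_i$ are independent. Move the diagonal of $A_2$ into $A_1$, which at most doubles the cost. The contribution of $A_0$ is at most $C\|A_0\|_F$.

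For the other terms, fix the curves and set $y=S_rv$. If $h$ and its first derivatives are integrable, then $\partial_{y_l}h$ integrates to zero along almost every line in direction $y_l$. Along such a line, $g$ oscillates by at most $1/k$. Since $\partial_{v_i}=\sum_l(S_r)_{li}\partial_{y_l}$ and $\partial_{y_l}=\sum_t(I-rW)_{tl}\partial_{v_t}$,
\begin{equation}\label{parts}
\Big|\int g\,\partial_{v_i}h\,dv\Big|\le\frac1k\sum_{l,t}(S_r)_{li}\,|(I-rW)_{tl}|\int|\partial_{v_t}h|\,dv .
\end{equation}
The coefficients in the double sum add up to at most $\kappa(1+\kappa)$.

We have $s(A_1)\mathbf p=-\sum_i\partial_{v_i}h_i$ with $h_i=(A_1v)_i\mathbf p$. For every $t$,
\[
\E\int|\partial_{v_t}h_i|\,dv\le|(A_1)_{it}|+\E|\psi_t(A_1V)_i|\le C\|(A_1)_{i\cdot}\|_2 .
\]
By \eqref{parts}, $A_1$ contributes at most $Ck^{-1}\sum_i\|(A_1)_{i\cdot}\|_2$.

For $A_2$, the density $p$ does not depend on the curves. Put $m(v)=\int_v^\infty tp(t)\,dt$. Then $m\ge0$, $m'(v)=-vp(v)$ and $\int m=\E V_1^2$. Now $s(A_2)\mathbf p=-\sum_j\partial_{v_j}\widetilde h_j$, where
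\[
\widetilde h_j=-m(v_j)\sum_{i\ne j}(A_2)_{ij}\,p'(v_i)\prod_{t\ne i,j}p(v_t).
\]
Independence and the Cauchy--Schwarz inequality give $\int|\partial_{v_t}\widetilde h_j|\le C\|(A_2)_{\cdot j}\|_2$ for every $t$. For $t\ne j$, the summand $i=t$ is bounded separately using $\int|p''|<\infty$. Thus $A_2$ contributes at most $Ck^{-1}\sum_j\|(A_2)_{\cdot j}\|_2$, and \eqref{info} follows.

Given an estimator, let $E=\{(x,y):\widehat\rho(x,y)\le(\rho+\rho')/2\}$. Let $d(x,y)$ be the least number of responses that must be changed to reach $E$, and put $g=(1-d/k)_+$. The sets $\{d\le j\}$ are analytic, so $g$ is universally measurable. If the right side of \eqref{info} is at most $1/4$, then
\[
\Pr\nolimits_\rho(E)\le\E_\rho g\le\E_{\rho'}g+\tfrac14\le\Pr\nolimits_{\rho'}(d\le k)+\tfrac14 .
\]
Hence $\Pr_\rho(E^c)+\Pr_{\rho'}(d\le k)\ge3/4$. Under its own parameter value, each of these two events implies $\err_k(\widehat\rho)\ge(\rho'-\rho)/2$.
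\end{proof}

\subsection*{The sharp upper bound}

The first lemma says that a Hamming-optimal coupling need not concentrate its disagreements on rare events, in any single coordinate. Costs involving conditional disagreement probabilities go back to Marton (1996). Samson (2022) bounds such costs, summed over the coordinates, using the entropic limit that we also use. Comparing a coupling with its translates is an idea from the gradient estimates of De Philippis et al.\ (2016). We give a direct proof of the coordinatewise form needed here. Write $y^j$ for $y$ with its $j$th sign reversed.

\begin{lemma}\label{lem:coupling}
Let $Q$ be a strictly positive law on $\{-1,1\}^J$, with $J$ finite, and let $c_j\ge0$. There is a coupling of a uniform vector $\zeta$ and $\xi\sim Q$ that minimizes $\E\sum_jc_j|\zeta_j-\xi_j|$ and satisfies, for every $j$,
\[
\E\{\Pr(\zeta_j\ne\xi_j\mid\zeta)^2\}+\E\{\Pr(\zeta_j\ne\xi_j\mid\xi)^2\}\le\E\log^2\frac{Q(\xi^j)}{Q(\xi)} .
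\]
\end{lemma}

\begin{proof}
For $t>0$, minimize $\sum\pi\log\pi+\sum_j(tc_j+\sqrt t)\,\pi(x_j\ne y_j)$ over couplings $\pi$. The minimizer is strictly positive, because the entropy term has infinite slope at zero. Lagrange multipliers give
\[
\pi(x,y)=a(x)b(y)\prod_j\omega_j^{1\{x_j\ne y_j\}},\qquad\omega_j=e^{-tc_j-\sqrt t}.
\]
Every limit point as $t\to\infty$ minimizes the stated cost.

Fix $j$. Put $D=\{x_j\ne y_j\}$, $u(x)=\pi(D\mid x)$, $v(y)=\pi(D\mid y)$ and $R(y)=Q(y^j)/Q(y)$. Also put $\widetilde u=u+\omega_j^2(1-u)$ and $\widetilde v=v+\omega_j^2(1-v)$.

The ratio $\pi(x,y^j)/\pi(x,y)$ equals $b(y^j)/\{\omega_jb(y)\}$ on $D$, and $\omega_j^2$ times this quantity off $D$. Summing over $x$ identifies the quantity as $R(y)/\widetilde v(y)$. Hence, for each $x$,
\[
\sum_{y:\,y_j\ne x_j}\pi(x,y)\frac{R(y)}{\widetilde v(y)}=\sum_{y:\,y_j\ne x_j}\pi(x,y^j)=2^{-|J|}\{1-u(x)\}.
\]
Multiply by $u(x)/\{1-u(x)\}$ and sum over $x$. Then repeat the argument with the two marginals interchanged. This gives
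\[
\E\Big[1_D\frac{Ru}{\widetilde v(1-u)}\Big]=\pi(D)=\E\Big[1_D\frac{v}{\widetilde u(1-v)}\Big].
\]
Apply $\log z\le z-1$ to both fractions and add:
\[
\E\Big[u\log\frac1{1-u}+v\log\frac1{1-v}\Big]\le-\E[v\log R]+\E\Big[u\log\frac{\widetilde u}u+v\log\frac{\widetilde v}v\Big].
\]
The left side is at least $\E u^2+\E v^2$, and the last expectation is at most $2\omega_j^2$. At a limit point, therefore, $\E u^2+\E v^2\le(\E v^2)^{1/2}(\E\log^2R)^{1/2}$ for every $j$, which proves the lemma.
\end{proof}

For the rest of this subsection, assume $C_1$ and $C_2$. For $0\le r\le\rho$, put
\[
\delta=\rho-r,\qquad T=I+\delta G_\rho,\qquad\mu=\theta(I-rW)Z=\theta TV^0 .
\]
Then $|\mu_i|\le1/6$. Given $V$, draw independent signs $\xi_i$ with means $\mu_i$. Let $\mathcal P(\delta)$ be the set of laws of $\xi$ obtained as $\rho\in[\delta,\bar\rho]$ and the innovation law vary. These laws are strictly positive and satisfy
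\begin{equation}\label{cov}
\E\xi_i=0,\qquad\E\xi_i\xi_j=\theta^2\operatorname{Var}(V_1)(TT^\top)_{ij}\ge\theta^2\sigma^2\delta\,U_{ij}\quad(i\ne j),
\end{equation}
where $U=W+W^\top$.

We identify a function on $\{-1,1\}^n$ with its multilinear extension. Thus $\E\{f(\xi)\mid V\}=f(\mu)$, and $f(0)$ is the mean under the uniform law. Suppose that $|\partial_if|\le c_i$ for all $i$. Changing $V_s$ changes $f(\mu)$ by at most $2\theta(T^\top c)_s$. The bounded differences inequality, applied given $V$ and then to $V$, shows that
\begin{equation}\label{conc}
f(\xi)\text{ and }f(\mu)\text{ are sub-Gaussian about their mean, with variance proxy }C\|c\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:bias}
There is a symmetric matrix $\Gamma\ge U$, depending only on $W$, $\bar\rho$ and $\kappa$, with $\|\Gamma\|_{(k)}\le C\J$ and the following property. Under every law in $\mathcal P(\delta)$, for every set $J$ of sites and every $j\notin J$,
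\[
\E\{\E(\xi_j\mid\xi_J)^2\}\le C\delta^2\sum_{i\in J}\Gamma_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Let $H=G_{\bar\rho}+G_{\bar\rho}^\top$, so that $4\theta\|I+H\|_\diamond\le1/2$. Define
\[
\Gamma=H+\sum_{p\ge1}(4\theta)^{2p}\{(I+H)^{2p}-I\}.
\]
Since $(I+H)^{2p}-I=H\sum_{q<2p}(I+H)^q$, inequality \eqref{ideal} gives $\|\Gamma\|_{(k)}\le C\|H\|_{(k)}\le C\J$.

We use Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20), in the following form. Let $\nu$ and $\nu'$ be laws on a product of finitely many spaces. Suppose that changing coordinate $t$ changes the $s$th full conditional law of $\nu$ by at most $D_{st}$ in total variation, where the row sums of $D$ are below one. Suppose also that the $s$th full conditional laws of $\nu$ and $\nu'$ differ by at most $e_s$. If $\varphi$ oscillates by at most $o_s$ in coordinate $s$, then $|\int\varphi\,d\nu-\int\varphi\,d\nu'|\le o^\top(I-D)^{-1}e$.

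Given $\xi_J=x$, the log density of $V^0$ relative to its product law is, up to a constant,
\[
\sum_{i\in J}\log\{1+\theta x_i(Tv)_i\}.
\]
Each coordinate of $v$ lies in an interval of length two. Put $F=I+\delta H$, so that $T,T^\top\le F$. The mixed derivative of this log density in $(v_s,v_t)$ is at most $4\theta^2(F^2)_{st}$ in absolute value. The total variation distance between two laws is at most the oscillation of their log density ratio. We may therefore take $D=(4\theta F)^2$, whose row sums are at most $1/4$.

Reversing $x_i$ changes the derivative in $v_s$ by at most $3\theta F_{is}$, so we may take $e_s=6\theta F_{is}$. For $\varphi=\mu_j$, take $o_s=2\theta F_{js}$. It follows that reversing $x_i$ changes
\[
h(x)=\E(\xi_j\mid\xi_J=x)=\E(\mu_j\mid\xi_J=x)
\]
by at most
\[
12\theta^2\{F(I-D)^{-1}F\}_{ji}\le\sum_{p\ge1}(D^p)_{ji}\le\delta\Gamma_{ji}.
\]
The last step uses $i\ne j$ and $\delta\le1$. Since $\E h(\xi_J)=0$, the claim follows from \eqref{conc}.
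\end{proof}

Lemmas~\ref{lem:coupling} and~\ref{lem:bias} are too crude if they are applied to the whole network at once, since a few influential sites may dominate the bounds for many others. We therefore apply them to nested subnetworks.

\begin{lemma}\label{lem:levels}
There are numbers $\lambda_i$, each an integer power of two, such that the matrix $N_{ij}=\Gamma_{ij}/\max(\lambda_i,\lambda_j)$ belongs to $\mathcal B_k$ and
\begin{equation}\label{weights}
\sum_i\lambda_ic_i^2\le C\J\qquad\text{for all }c\in\mathcal C_k .
\end{equation}
Put $J_l=\{i:\lambda_i\le2^l\}$. For finitely many integers $l$, there are numbers $c_{jl}\ge0$ that vanish for $j\notin J_l$, and symmetric nonnegative matrices $B^{(l)}$ with zero diagonal and $\|B^{(l)}_{j\cdot}\|_2\le c_{jl}$, such that
\begin{equation}\label{levels}
\sum_lc_{jl}\le C\|N_{j\cdot}\|_2,\qquad
\sum_l\langle U,B^{(l)}\rangle\ge\frac{\J}{C},\qquad
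\sum_{j,l}c_{jl}\Big(\sum_{i\in J_l}\Gamma_{ij}^2\Big)^{1/2}\le C\J .
\end{equation}
\end{lemma}

\begin{proof}
Let $B^*$ maximize $\langle\Gamma,B\rangle$ over symmetric $B\in\mathcal B_k$. The value is $\|\Gamma\|_{(k)}$. The zero matrix is strictly feasible, so there are multipliers $\nu_0,\nu_1,\dots,\nu_n\ge0$ with
\[
\Gamma_{ij}=(2\nu_0+\nu_i+\nu_j)B^*_{ij},\qquad
\|\Gamma\|_{(k)}=2\nu_0+2k^{-2}\sum_{i\ge1}\nu_i .
\]
Let $\lambda_i$ be the least integer power of two that is at least $\J+2\nu_0+2\nu_i$. Then \eqref{weights} holds, and $0\le N_{ij}\le|B^*_{ij}|$.

Put $\Lambda_{ij}=\max(\lambda_i,\lambda_j)$. For $B\in\mathcal B_k$, the vectors of row norms and of column norms lie in $\mathcal C_k$. By \eqref{weights}, $\sum\Lambda_{ij}B_{ij}^2\le C\J$. Apply the Cauchy--Schwarz inequality to a matrix $B\in\mathcal B_k$ with $\langle U,B\rangle\ge\J$. This gives
\begin{equation}\label{signal}
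\sum_{i,j}U_{ij}^2/\Lambda_{ij}\ge\J/C .
\end{equation}
Define $m_{jl}\ge0$ by $m_{jl}^2=\sum_{i:\Lambda_{ij}=2^l}N_{ij}^2$. Since $N\in\mathcal B_k$, we have $\sum_{j,l}2^lm_{jl}^2\le C\J$.

For a constant $\eta\in(0,1)$, call $(j,l)$ \emph{retained} if $m_{jl}>0$ and
\[
m_{jl}\ge\eta\,2^{(l'-l)/4}m_{jl'}\qquad\text{for all }l'>l .
\]
Set $c_{jl}=m_{jl}$ for retained pairs and $c_{jl}=0$ otherwise. Set $B^{(l)}_{ij}=2^{-l}U_{ij}$ if $\Lambda_{ij}=2^l$ and both $(i,l)$ and $(j,l)$ are retained, and set it to zero otherwise. The row bounds hold because $U\le\Gamma$.

If $l_0$ is the smallest retained level for $j$, then $m_{jl}\le\eta^{-1}2^{-(l-l_0)/4}m_{jl_0}$ for $l\ge l_0$. Hence $\sum_lc_{jl}\le C\eta^{-1}\|N_{j\cdot}\|_2$.

The part of the sum \eqref{signal} that is missing from $\sum_l\langle U,B^{(l)}\rangle$ is at most
\[
2\sum_{(j,l)\text{ not retained}}2^lm_{jl}^2\le2\eta^2\sum_j\sum_{l<l'}2^{-(l'-l)/2}\,2^{l'}m_{jl'}^2\le C\eta^2\J .
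\]
Fixing $\eta$ small enough proves the first two assertions in \eqref{levels}.

For $j\in J_l$, we have $(\sum_{i\in J_l}\Gamma_{ij}^2)^{1/2}\le\sum_{l'\le l}2^{l'}m_{jl'}$. The third sum in \eqref{levels} is therefore at most
\[
\sum_j\sum_{l'\le l}2^{-(l-l')/2}(2^{l/2}m_{jl})(2^{l'/2}m_{jl'})\le C\sum_{j,l}2^lm_{jl}^2\le C\J .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
There are constants $K_0$ and $K_1$ such that:
\begin{itemize}
\item[(i)] $|\E f(\xi)|\le K_0\delta\J$ for every $f\in\mathcal L_k$ and every law in $\mathcal P(\delta)$;
\item[(ii)] the value of \eqref{maximin} is at least $2\delta\J/K_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Order the sites so that $\lambda_1\le\dots\le\lambda_n$, and let $c_j=\sup|\partial_jf|$. By multilinearity, $f(\xi)=\sum_j\xi_j\,\partial_jf(\xi_1,\dots,\xi_{j-1},0,\dots,0)$. Lemma~\ref{lem:bias} gives
\[
|\E f(\xi)|\le\sum_jc_j\,\E|\E(\xi_j\mid\xi_1,\dots,\xi_{j-1})|\le C\delta\sum_j\lambda_jc_j\|N_{j\cdot}\|_2 .
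\]
By the Cauchy--Schwarz inequality and \eqref{weights}, this is at most $C\delta\J$.

(ii) The set $\mathcal L_k$ is compact and convex, and $\E_Qf$ is bilinear in $(Q,f)$. By the minimax theorem, it suffices to treat one finite mixture $Q$ of laws in $\bigcup_{\delta\le\delta'\le2\delta}\mathcal P(\delta')$ at a time. We construct $f\in\mathcal L_k$ with $\E_Qf\ge\delta\J/C$.

The bounds in \eqref{cov} and the fourth moment bounds for linear forms implied by \eqref{conc} pass to mixtures. So does the bound in Lemma~\ref{lem:bias}, by the conditional Jensen inequality. The conditional mean $h$ of one sign given any other signs satisfies $|h|\le1/6$, so $|\log\{(1+h)/(1-h)\}|\le3|h|$.

For each $l$, apply Lemma~\ref{lem:coupling} to the marginal of $Q$ on $J_l$, with weights $c_{jl}$. Both conditional disagreement probabilities at $j\in J_l$ then have $L^2$ norm at most
\[
e_{jl}=C\delta\Big(\sum_{i\in J_l}\Gamma_{ij}^2\Big)^{1/2}.
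\]
Let $\Delta_l=\E\sum_jc_{jl}|\xi_j-\zeta_j|$ be the optimal cost. The matrix $B^{(l)}$ is symmetric, has zero diagonal and is supported on $J_l\times J_l$. Hence
\[
\E\,\xi^\top B^{(l)}\xi=\sum_j\E\big[(\xi_j-\zeta_j)\{(B^{(l)}\xi)_j+(B^{(l)}\zeta)_j\}\big].
\]
Only indices with $c_{jl}>0$ contribute. For $K>0$, bound each of the two linear forms by $|z|\le Kc_{jl}+z^2/(Kc_{jl})$. Their fourth moments are at most $Cc_{jl}^4$. Condition on $\xi$ for the first squared term and on $\zeta$ for the second, and use the Cauchy--Schwarz inequality. We obtain
\[
\E\,\xi^\top B^{(l)}\xi\le2K\Delta_l+\frac CK\sum_jc_{jl}e_{jl}.
\]
Summing over $l$ and using \eqref{cov} and \eqref{levels} gives
\[
\delta\J/C\le2K\sum_l\Delta_l+C\delta\J/K .
\]
Taking $K$ to be a large constant yields $\sum_l\Delta_l\ge\delta\J/C$.

By Kantorovich--Rubinstein duality, there is a function $f_l$ of the coordinates in $J_l$ with $|\partial_jf_l|\le c_{jl}$, $f_l(0)=0$ and $\E_Qf_l=\Delta_l$. By the first assertion in \eqref{levels}, $f=C^{-1}\sum_lf_l$ belongs to $\mathcal L_k$ for a suitable $C$. This is the required function.
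\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Since $|Y_i|\le\kappa$, the vector $u$ in \eqref{center} has at most $k$ nonzero coordinates, and $\|u\|_1\le2\kappa k$. Also, $\theta(I-rW)\widehat Z\in[-1,1]^n$. For all $f\in\mathcal L_k$, all $r\in[0,\bar\rho]$ and all replacements,
\[
|f\{\theta(I-rW)\widehat Z\}-f\{\theta(I-rW)Z\}|\le C\|u\|_1/k+\sqrt n\,|\ave(Z)| .
\]
With probability at least $1-\gamma/2$, the right side is bounded by a constant $K'$.

Put $t_p=\delta_p\J/K_1=2^pK_2/K_1$, and let $r_0$ be the largest grid point not exceeding $\rho$. At scale $p$, consider $r_0$ and the grid points with $\delta_p\le\rho-r\le2\delta_p$. There are at most $2^pK_2+2$ of these points. By \eqref{conc}, the probability that $f_{\delta_p}\{\theta(I-rW)Z\}$ deviates from its mean by more than $t_p/2$ for some such pair $(p,r)$ is at most
\[
\sum_{p\ge0}2(2^pK_2+2)\exp(-t_p^2/C).
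\]
Choose $K_2$ so large that this is at most $\gamma/2$ and $t_0/2>K_0+K'$.

Outside the two exceptional events, Lemma~\ref{lem:test}(i) bounds the observed statistic at $r_0$ by $K_0+K'+t_p/2<t_p$ at every scale. Thus $r_0$ is not rejected. Every grid point $r\le\rho-\delta_0$ satisfies $\delta_p\le\rho-r\le2\delta_p$ at some scale. By Lemma~\ref{lem:test}(ii), its statistic at that scale is at least $2t_p-t_p/2-K'>t_p$, so it is rejected. Hence $\rho-K_2/\J<\widehat\rho\le\rho$. The exceptional events involve only the clean data, so this holds for all replacements at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound follows from Theorem~\ref{th:sharp} and $|\widehat\rho-\rho|\le1$. For the lower bound, let $V_i$ be independent of $\X_i$, with density proportional to $(1-v^2)_+^3$. This law has variance $1/9$ and satisfies \eqref{model}, $C_2$ and $C_4$. Apply Theorem~\ref{th:lower} with $\rho=0$ and $\rho'=\min\{\bar\rho,1/(C\J)\}$.
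\end{proof}

\subsection*{The remaining proofs}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Each $Y_i$ has sub-Gaussian norm at most $C$. The variables $(BZ)_i$ and $(BWZ)_i$ have sub-Gaussian norm at most $Cc_i$. For $K_3\ge1$ large enough and $p=1,2$,
\[
\E\sum_i(|Y_i|-\ell)_+^p\le Ck,\qquad
k\,\E\sum_i\{|(BZ)_i|-\ell c_i\}_+^2\le Ck\varepsilon\sum_ic_i^2\le C,
\]
and the second bound also holds for $BWZ$. The definition of the norm gives
\[
\|z\|_\circ\le1+\Big\{k\sum_i(|z_i|-\ell c_i)_+^2\Big\}^{1/2}.
\]
If $O$ is the set of replaced sites, then $|u_i|\le2\ell\,1\{i\in O\}+(|Y_i|-\ell)_+$. By Markov's inequality, with probability at least $1-\gamma/2$ and for all replacements,
\[
\|u\|_1\le C\ell k,\quad\|u\|_2\le C\ell\sqrt k,\quad
\sqrt n\,|\ave(Z)|+\|BZ\|_\circ+\|BWZ\|_\circ\le C .
\]
The centering operator and $W$ are bounded on $\ell_1$ and $\ell_2$, and $\|\one\|_\bullet\le2\ell\sqrt n$. Thus \eqref{center} gives $\Phi(\check Z)\le\Phi(Z)\le C\ell^2$. For all $r\in[0,\bar\rho]$, it follows that
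\[
|q(r;\check Z)-q(r;Z)|\le\|(I-rW)(\check Z-Z)\|_\bullet\,\|B(I-rW)(\check Z+Z)\|_\circ\le C\ell^2 .
\]

The function $q(r;Z)$ is quadratic in $r$. Its three coefficients are quadratic forms in $V^0$ with bounded Frobenius norms, so they have bounded variances. With probability at least $1-\gamma/2$, therefore, $\sup_r|q(r;Z)-\E q(r;Z)|\le C$. As in \eqref{cov}, $\E q(\rho;Z)=0$ and $\E q(r;Z)\ge\sigma^2(\rho-r)\J$ for $r\le\rho$.

For $K_4$ large enough, $\rho$ satisfies the inequality in Algorithm~\ref{alg2}, so $\check\rho\le\rho$. The same inequality at $\check\rho$ gives $\sigma^2(\rho-\check\rho)\J\le C\ell^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $c\in\mathcal C_k$, condition $C_5$ shows that $B_{ij}=\kappa^{-1/2}c_iw_{ij}/a_i$ belongs to $\mathcal B_k$. It has $\langle W,B\rangle=\kappa^{-1/2}\sum_ic_ia_i$, which proves the comparison of $\J_k$ and $\R_k$. If $k\ge\sqrt n$, then $c_i=1/k$ is feasible and optimal, so $\R_k=\sum_ia_i/k$. For (ii), use $\max_{c\in\mathcal C_k}\sum_ic_i=\min(\sqrt n,n/k)$. Both rates now follow from Theorem~\ref{th:main}.
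\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slope}]
Put $\ell=K\sqrt{\log(e/\varepsilon)}$ and $O'=\{i:|(WZ)_i|>\ell a_i\}$. The variable $(WZ)_i$ has sub-Gaussian norm at most $Ca_i$, so $\E|O'|\le Ck$ for a large constant $K$. By Theorem~\ref{th:sharp}, Corollary~\ref{cor} and Markov's inequality, with probability at least $1-3\gamma/2$,
\[
|O'|\le Ck,\qquad|\ave(Z)|\le C\varepsilon,\qquad\err_k(\widehat\rho)\le Ck\Big/\sum_ja_j .
\]
Let $O$ be a set of $k$ sites containing the replacements. We have
\[
\widehat V-V^0=(I-\widehat\rho W)(\widehat Z-Z)+(\rho-\widehat\rho)WZ .
\]
By \eqref{center}, for $i\notin O\cup O'$,
\[
|\widehat V_i-V_i^0|\le e_i(O):=C\Big\{\sum_{j\in O}w_{ij}+\varepsilon+\frac{k\ell a_i}{\sum_ja_j}\Big\},\qquad\sum_ie_i(O)\le Ck\ell .
\]
For any $g\in\mathcal S$, the indicators $1\{\widehat V_i\le g_i\}$ and $1\{V_i^0\le g_i\}$ thus differ at no more than $Ck+N_O$ sites, where
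\[
N_O=\sup_{g\in\mathcal S}\sum_i1\{|V_i^0-g_i|\le e_i(O)\}.
\]

Condition on the curves. Then $\mathcal S$ is a fixed space of dimension at most $M+1$, and the $V_i^0$ are independent. For fixed $O$, the sets defining $N_O$ form a class of Vapnik--Chervonenkis dimension $O(M)$. Symmetrization, Dudley's entropy bound and $C_6$ give $\E N_O\le C(k\ell+\sqrt{Mn})$.

A supremum of sums of indicators of independent variables is self-bounding. Hence $\Pr(N_O\ge2\E N_O+3x)\le e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). There are at most $(e/\varepsilon)^k$ choices of $O$. With probability at least $1-\gamma/4$, therefore,
\[
\max_ON_O\le Cn\eta_n,\qquad\eta_n=\sqrt{M/n}+\varepsilon\log(e/\varepsilon).
\]

Let $F_i^0$ be the conditional distribution function of $V_i^0$. The same entropy bound applies to the functions $(1\{V_i^0\le g_i\}-\tau)\operatorname{sgn}(h_i)$ with $g,h\in\mathcal S$. After excluding a further event of probability $\gamma/4$, we obtain, for all replacements,
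\[
\sup_{g\in\mathcal S}|\Psi(g)-\overline\Psi(g)|\le C\eta_n,\qquad
\overline\Psi(g)=\max_{h\in\mathcal S}\frac1n\sum_i\{F_i^0(g_i)-\tau\}\operatorname{sgn}(h_i).
\]
Since $\one\in\mathcal S$, there is $g^*\in\mathcal S$ with $n^{-1}\sum_i|F_i^0(g_i^*)-\tau|\le\kappa b_M$. By the definition of $\widehat g$, this implies $\overline\Psi(\widehat g)\le\kappa b_M+C\eta_n$. Taking $h=\widehat g-g^*$ and using the monotonicity of $F_i^0$ gives
\[
\overline\Psi(\widehat g)\ge\frac1n\sum_i|F_i^0(\widehat g_i)-F_i^0(g_i^*)|-\kappa b_M\ge\frac1n\sum_i|F_i^0(\widehat g_i)-\tau|-2\kappa b_M .
\]
The lower bound in $C_6$ completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acharya, J., Jain, A., Kamath, G., Suresh, A. T. and Zhang, H. (2022), `Robust estimation for random graphs', \emph{Conference on Learning Theory}. arXiv:2111.05320.
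\item Boucheron, S., Lugosi, G. and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.
\item Chernozhukov, V. and Hansen, C. (2006), `Instrumental quantile regression inference for structural and treatment effect models', \emph{Journal of Econometrics} 132, 491--525.
\item De Philippis, G., M\'esz\'aros, A. R., Santambrogio, F. and Velichkov, B. (2016), `BV estimates in optimal transportation and applications', \emph{Archive for Rational Mechanics and Analysis} 219, 829--860.
\item Diakonikolas, I., Kane, D. M., Stewart, A. and Sun, Y. (2021), `Outlier-robust learning of Ising models under Dobrushin's condition', arXiv:2102.02171.
\item Donoho, D. L. and Huber, P. J. (1983), `The notion of breakdown point', in \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 157--184.
\item Fox, A. J. (1972), `Outliers in time series', \emph{Journal of the Royal Statistical Society, Series B} 34, 350--363.
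\item Gao, C. (2020), `Robust regression via multivariate regression depth', \emph{Bernoulli} 26, 1139--1170.
\item Georgii, H.-O. (2011), \emph{Gibbs Measures and Phase Transitions}, 2nd edn, De Gruyter.
\item Huang, T., Saporta, G., Wang, H. and Wang, S. (2021), `A robust spatial autoregressive scalar-on-function regression with $t$-distribution', \emph{Advances in Data Analysis and Classification} 15, 57--81.
\item Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013), `Analyzing graphs with node differential privacy', \emph{Theory of Cryptography Conference}, 457--476.
\item Kelejian, H. H. and Prucha, I. R. (1999), `A generalized moments estimator for the autoregressive parameter in a spatial model', \emph{International Economic Review} 40, 509--533.
\item Kim, T.-H. and Muller, C. (2004), `Two-stage quantile regression when the first stage is based on quantile regression', \emph{Econometrics Journal} 7, 218--231.
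\item Lee, L.-F. (2004), `Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models', \emph{Econometrica} 72, 1899--1925.
\item Lee, L.-F. (2007), `GMM and 2SLS estimation of mixed regressive, spatial autoregressive models', \emph{Journal of Econometrics} 137, 489--514.
\item Liu, T., Mukherjee, S. and Ghosh, A. (2025), `Robust estimation for dependent binary network data', arXiv:2510.22177.
\item Martin, R. D. and Yohai, V. J. (1986), `Influence functionals for time series', \emph{Annals of Statistics} 14, 781--818.
\item Marton, K. (1996), `A measure concentration inequality for contracting Markov chains', \emph{Geometric and Functional Analysis} 6, 556--571.
\item Mutis, M., Beyaztas, U., Karaman, F. and Shang, H. L. (2025), `Spatial scalar-on-function quantile regression model', arXiv:2510.16429.
\item Mutis, M., Beyaztas, U. and Shang, H. L. (2026), `Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach', arXiv:2605.00470.
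\item Rousseeuw, P. J. and Hubert, M. (1999), `Regression depth', \emph{Journal of the American Statistical Association} 94, 388--402.
\item Samson, P.-M. (2022), `Entropic curvature on graphs along Schr\"odinger bridges at zero temperature', \emph{Probability Theory and Related Fields} 184. arXiv:2003.05179.
\item Tho, Z. Y., Ding, D., Hui, F. K. C., Welsh, A. H. and Zou, T. (2023), `On the robust estimation of spatial autoregressive models', \emph{Econometrics and Statistics}.
\end{list}}

\end{document}
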